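# The Price of Unknown Correlation in Testing the Equality of Two Ultra-high Dimensional Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much a test for the equality of two $p\times p$ covariance matrices must lose by not knowing the correlation structure of the data. Alternatives are separated in the maximum norm, and a test is compared, at each structure separately, with the best test designed for that structure. For two samples of comparable size $n\gtrsim\log p$, the smallest achievable worst case ratio of the separation radii is $(1+\log^2p/n)^{1/4}$, up to a factor of order at most $\sqrt{\log\log p}$. Thus, when $\log p\asymp n^\gamma$, one test is rate optimal at every covariance structure simultaneously if $\gamma<1/2$, and no such test exists if $\gamma>1/2$. The upper bound is attained by a polynomial time test that has finite sample level and allows unknown means and non-Gaussian populations. In contrast, the largest entrywise difference of the sample covariance matrices can lose a factor $(\log p)^{1/4}$, however large $n$ is.

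Keywords: Adaptive testing, Local minimax rate, Maximum norm, Multiplicative weights.

2020 MSC: Primary 62H15, Secondary 62C20

## 1. Introduction

Tests for the equality of two high-dimensional covariance matrices are commonly built on the Frobenius norm, as in Li and Chen [14], or on the entrywise maximum norm. Cai, Liu and Xia [2] showed, under weak dependence, that a maximum type test detects differences of order $\sqrt{\log p/n}$, and that this order cannot be improved in the worst case. Chang, Zhou, Zhou and Wang [4] relaxed the dependence conditions with a bootstrap. Chakraborty, Karmakar and Koul [3] used a jackknifed multiplier bootstrap to allow arbitrary correlation and unknown means, when $\log^7(pn)=o(n)$. See [5] for recent advances in the underlying Gaussian approximation.

The main reason for using such a bootstrap is strong correlation, yet the lower bound of [2] concerns matrices close to the identity. Under strong correlation, differences much smaller than $\sqrt{\log p/n}$ can be detectable. It is therefore natural to ask whether one test can do as well, at every correlation structure, as a test designed for that structure, and in how high a dimension.

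We show that the critical dimension is $\log p\approx\sqrt n$. Below it, ignorance of the structure costs only a constant factor. Above it, the cost is $(\log^2p/n)^{1/4}$. Our upper and lower bounds differ by a factor of order at most $\sqrt{\log\log p}$.

The closest earlier results assume that the noise law is known. Chhor, Mukherjee and Sen [6] treat Gaussian means with diagonal covariance, Kotekal and Gao [13] treat equicorrelated models, and Kotekal, Chhor and Gao [12] treat counts in the maximum norm. For a general set of Gaussian shifts, Abdalla, Paouris and Vershynin [1] study the second moment lower bound of Ingster and Suslina [11]. Zheng and Wang [18] prove that the optimized bound is sharp up to constants, using a likelihood test at a least favorable prior. Our benchmark rate is the covariance analogue of this bound, and we do not claim that principle as new. The difficulty here is that the least favorable prior depends on a covariance matrix whose dimension is exponential in the sample size.

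The upper bound has two new ingredients. The first is a procedure that learns a nearly optimal test from about $\log^2p$ observations. It combines gradient steps with the multiplicative weights method of Freund and Schapire [9]. Related iterations compute least favorable distributions in known models in Elliott, Müller and Watson [8], and our product statistics are of the betting type surveyed in [15]. The second ingredient is a fourth root inequality for Gaussian mixtures, which controls the loss when fewer observations are available.

Section 3 formulates the problem and states the main theorem. Sections 4 and 5 describe the test and give its level and power. Section 6 compares it with the maximum test, and Section 7 discusses limitations. Auxiliary lemmas are proved in Section 8 and the theorems in the Appendix.

## 2. Notation

Let $\mathcal S$ be the space of symmetric $p\times p$ matrices, with the Loewner order $\preceq$ and $\|A\|_\infty:=\max_{i,j}|a_{ij}|$. For $\Sigma\succeq0$ put
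$$\langle A,B\rangle_\Sigma:=\operatorname{tr}(A\Sigma B\Sigma),\qquad |A|^2_\Sigma:=\langle A,A\rangle_\Sigma .$$
We drop the subscript when $\Sigma$ is clear. Modulo matrices of length zero, this makes $\mathcal S$ a Euclidean space. All measures $\nu$ on $\mathcal S$ are finitely supported and have mass at most one. Their energy is
$$\mathcal E_\beta(\nu):=\iint e^{\beta\langle\theta,\theta'\rangle}\,d\nu(\theta)\,d\nu(\theta').$$

For a random variable, $\|\cdot\|_q$ is the $L^q$ norm and $\|\cdot\|_{\psi_1}$ is the sub-exponential norm. Constants implied by $\lesssim$ and $\asymp$ depend only on the level $\alpha$ and on the constant $K$ in assumption (a) below. We write $\log_+x:=\max(\log x,0)$ and
$$f(u):=1+\max\{-1/2,\min(u,1/2)\}.$$
We use the Bernstein, Hanson–Wright and Sudakov inequalities, and standard bounds for Gaussian vectors and matrices, as given in [17].

## 3. The price of unknown correlation

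Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent random samples in $\mathbb R^p$, with unknown means and with covariance matrices $\Sigma_1$ and $\Sigma_2$. Put $N:=m\wedge n$ and $D:=\Sigma_1-\Sigma_2$. We test $H_0:D=0$ at a fixed level $\alpha\in(0,1/3]$.

For $\Sigma\succeq0$, let $\mathcal G(\Sigma)$ be the set of pairs of Gaussian populations with $\Sigma_1,\Sigma_2\preceq2\Sigma$. The radius of a test $\varphi$ at the structure $\Sigma$ is
$$\varepsilon(\varphi,\Sigma):=\inf\big\{\varepsilon>0:\ \varphi\text{ has power at least }1-\alpha\text{ at every pair in }\mathcal G(\Sigma)\text{ with }\|D\|_\infty\ge\varepsilon\big\}.$$
The oracle radius $\varepsilon^*(\Sigma)$ is the infimum of $\varepsilon(\varphi,\Sigma)$ over all tests of level $\alpha$ on the null pairs in $\mathcal G(\Sigma)$. These tests may depend on $\Sigma$. The price of unknown correlation is
$$\mathcal P_{m,n,p}:=\inf_\varphi\ \sup_{\Sigma\ne0}\ \frac{\varepsilon(\varphi,\Sigma)}{\varepsilon^*(\Sigma)},$$
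where $\varphi$ now ranges over the tests of level $\alpha$ at all Gaussian null pairs.

**Theorem 3.1.** *There are constants $c,C>0$, depending only on $\alpha$, such that for all $p\ge2$ and $N\ge C\log p$,*
$$c\Big(1+\frac{\log^2p}{m+n}\Big)^{1/4}\le\ \mathcal P_{m,n,p}\ \le C\Big(1+\frac{\log^2p\,\log^2(N/\log p)}{N}\Big)^{1/4}.$$
*The upper bound is attained by the polynomial time test of Section 4.*

**Remark 1.** Let $m\asymp n$. The price is bounded if $n\gtrsim(\log p\,\log\log p)^2$, and it diverges if $n=o(\log^2p)$. If $\log p\asymp n^\gamma$ with $1/2<\gamma<1$, it equals $n^{(2\gamma-1)/4+o(1)}$.

To describe the radius at an individual structure, let $\mathcal T=\{t_1,\dots,t_d\}\subset\mathcal S$ be a family of contrasts and put $\|D\|_{\mathcal T}:=\max_j\operatorname{tr}(t_jD)$. The maximum norm corresponds to the $d=p(p+1)$ contrasts $\pm(e_ie_l^T+e_le_i^T)/2$. For $k\ge1$ define
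$$\rho_k(\Sigma,\mathcal T):=\sup\Big\{\min_{\theta\in\operatorname{supp}\nu}\max_j\langle\theta,t_j\rangle:\ \nu\text{ a probability measure},\ \mathcal E_1(\nu)\le e^k\Big\}.$$
Write $\rho:=\rho_1$ and $\sigma:=\max_j|t_j|$. Arguments are omitted when they are clear.

**Theorem 3.2.** *For the maximum norm contrasts, every $\Sigma\succeq0$ and $N\ge\log(4ed^2)$, we have $\varepsilon^*(\Sigma)\ge\rho(\Sigma)/(4\sqrt N)$.*

With about $\log^2d/k$ observations, our procedure learns a test of radius $\rho_k/\sqrt N$. Jensen's inequality gives only $\rho_k\le\sqrt k\,\rho$. The next theorem supplies the correct exponent.

**Theorem 3.3.** *For every $\Sigma$, every finite $\mathcal T$ and every $k\ge1$,*
$$\rho_k\le16\,k^{1/4}\rho+4\sigma\sqrt k .$$

## 4. Test Procedure

In this section and the next, $\mathcal T=-\mathcal T$ is any family of $d\ge2$ contrasts. Lengths refer to the pooled matrix $\Sigma:=(\Sigma_1+\Sigma_2)/2$. We assume the following.

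(a) For a known constant $K$ and all $A\in\mathcal S$,
$$\big\|(X_1-\mathbb EX_1)^TA(X_1-\mathbb EX_1)-\operatorname{tr}(A\Sigma_1)\big\|_{\psi_1}\le K|A|_{\Sigma_1},$$
and likewise for $Y_1$ and $\Sigma_2$.

(b) $N\ge C\log d$, for a sufficiently large $C=C(K,\alpha)$.

**Remark 2.** By the Hanson–Wright inequality, (a) holds for every affine image of a vector of independent standardized sub-Gaussian variables. For Gaussian populations $K$ is an absolute constant. The two populations may have different shapes, their covariance matrices may be singular, and no non-degeneracy condition is imposed.

The tuning constants are chosen in the following order: an absolute constant $C_2$, specified in the proof of Lemma 8.5; a large integer $L_0=L_0(\alpha)$; a small $c_0=c_0(K)$; a large $C_b=C_b(K)$; and a large $C_*=C_*(K,\alpha)$. Put $L_1:=\lceil\log d\rceil+L_0$. Let $T$ be the largest integer in $[1,L_1]$ with $C_*TL_1\log^2(T+1)\le N$. It exists by (b). Define
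$$k:=\lceil L_1/T\rceil,\qquad L:=kT,\qquad R^2:=C_2L,\qquad M:=128C_2 .$$
Let $b=2^{h^*}$ be the smallest power of two with $b\ge C_bL\log^2(T+1)$, and put $\beta_h:=2^h/b$. Then $L_1\le L\le2L_1$, and the maximality of $T$ gives
$$k\lesssim1+N^{-1}\log^2d\,\log^2(N/\log d).\tag{4.1}$$

Steps 1 and 2 use the first $N/2$ observations of each sample, through independent copies of the random linear functional
$$\xi(A):=U^TAU',\qquad U:=\tfrac12(X_1-X_2+Y_1-Y_2),\quad U':=\tfrac12(X_3-X_4+Y_3-Y_4).$$
Note that $\mathbb E\,\xi(A)\xi(B)=\langle A,B\rangle$. These steps need $3bT+O(L)$ copies, which are available when $C_*$ is large.

**Step 1: Nets.** For $s,s'\in\mathcal T\cup\{0\}$, let $\hat d(s,s')^2$ be twice the median of means estimate of $\mathbb E\,\xi(s-s')^2$, computed from $O(L)$ groups of constant size. List $\mathcal T\cup\{0\}$ starting from $0$, each time appending a point that is farthest in $\hat d$ from those already listed. Let $\mathcal N_i$ consist of the first $2^{2^i}$ points, or of all points if there are fewer. Let $\pi_it$ be a point of $\mathcal N_i$ nearest to $t$ in $\hat d$. With $i^*:=\lceil\log_2k\rceil$, put
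$$t_j':=t_j-\pi_{i^*}t_j,\qquad\mathcal T':=\{t_1',\dots,t_d'\},\qquad\hat\sigma:=\max_j\hat d(t_j,\pi_{i^*}t_j).$$

**Step 2: Learning.** For each $\lambda\in\{2^{-i}\sqrt k/\hat\sigma:0\le i\le L\}$ carry out the following run. Different runs use the same data, but within a run every batch is fresh. Start with $\theta_j=0$ and $w_j=1$ for $j\le d$. Round $\tau=1,\dots,T$ has three parts.

1. Put $\mu_j:=w_j/\sum_lw_l$ and $S_0:=\{1,\dots,d\}$. For $h=0,\dots,h^*$, record the measure $\nu_{\tau h}:=\sum_{l\in S_h}\mu_l\delta_{\sqrt{\beta_h}\theta_l}$. Take a batch of $2^h$ copies $\xi_i$ and compute, for $j,l\in S_h$,
$$W_{jl}:=\prod_if\big(\xi_i(\theta_j)\xi_i(\theta_l)/b\big),\qquad W_j:=\sum_{l\in S_h}\mu_lW_{jl}.$$
If $W_j>e^{Mk}/\beta_h$, say that $j$ is *removed* at level $h$, and put $G_j:=\beta_h\sum_{l\in S_h}\mu_lW_{jl}\theta_l/W_j$. The remaining indices form $S_{h+1}$.
2. For each removed $j$, replace $\theta_j$ by $\theta_j-G_j/64$. Take a batch of $b$ copies. For each *survivor* $j\in S_{h^*+1}$, multiply $w_j$ by $\prod_if(\lambda\xi_i(\theta_j)\xi_i(t_j')/b)$, and then replace $\theta_j$ by $\theta_j+\lambda t_j'$.
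3. Abort the run if $\max_jw_j>e^{5L}$.

Select the run with the largest $\lambda$ that is not aborted.

**Step 3: Decision.** Put $n_0:=\lfloor N/(4b)\rfloor$. From the unused observations form $bn_0$ independent copies of
$$\tfrac12(X_1-X_2)(X_1-X_2)^T-\tfrac12(Y_1-Y_2)(Y_1-Y_2)^T .$$
Split them into $b$ blocks of size $n_0$, with block sums $\Delta_1,\dots,\Delta_b$. Define
$$u_i(A):=\frac{c_0\operatorname{tr}(A\Delta_i)}{\sqrt{bn_0}},\qquad\hat a(A):=\sum_{i=1}^bu_i(A),\qquad\mathcal W_{\tau h}:=\int\prod_{i=1}^bf(u_i(A))\,d\nu_{\tau h}(A),$$
and $\mathcal W_\tau:=\sum_{h\le h^*}\beta_h\mathcal W_{\tau h}$. The test $\hat\varphi$ rejects $H_0$ if at least one of the following holds.

- (R1) $\hat a(s-s')>\hat d(s,s')\sqrt{2^iL_0}$ for some $0\le i\le i^*$ and $s,s'\in\mathcal N_i$.
- (R2) $|\hat a(\theta)|>2R\sqrt L$ for some iterate $\theta$ of the selected run.
- (R3) $T^{-1}\sum_\tau\mathcal W_\tau>8e^k/\alpha$.

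If $\hat\sigma=0$, or if every run is aborted, only (R1) is used. The number of arithmetic operations is polynomial in $N$, $p$ and $d$.

**Theorem 4.1.** *Under (a), (b) and $H_0$, the test $\hat\varphi$ rejects with probability at most $\alpha$.*

**Remark 3.** The matrix $\theta_j$ represents an alternative that tries to grow along $t_j'$ without being noticed. When the current mixture notices it, it is pushed back along a direction $G_j$ to which that mixture is sensitive. If $\theta_j$ stays short, then $t_j'$ is nearly a combination of such directions, and so the recorded mixtures are together sensitive to $t_j'$.

## 5. Consistency

The following theorem gives the radius of the proposed test at every structure.

**Theorem 5.1.** *Under (a) and (b), there is a constant $C=C(K,\alpha)$ such that $\hat\varphi$ rejects with probability at least $1-\alpha$ whenever*
$$\|\Sigma_1-\Sigma_2\|_{\mathcal T}>C\Big(1+\frac{\log^2d\,\log^2(N/\log d)}N\Big)^{1/4}\ \frac{\rho\big((\Sigma_1+\Sigma_2)/2,\ \mathcal T\big)}{\sqrt N}.$$

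Together with Theorem 3.2 and Lemma 8.1(iii), it yields the following.

**Corollary 5.1.** *For the maximum norm, if $N\ge C\log^2p\,\log^2(e+\log p)$, then*
$$\varepsilon(\hat\varphi,\Sigma)\asymp\varepsilon^*(\Sigma)\asymp\rho(\Sigma)/\sqrt N\qquad\text{for all }\Sigma\succeq0 .$$

**Remark 4.** For the maximum norm, $\sigma$ is the largest diagonal entry of $\Sigma$, and $\sigma\le\rho\lesssim\sigma\sqrt{\log p}$ by Lemma 8.1. For $\Sigma=I$, the uniform measure on the matrices $\sqrt{\log p}\,e_ie_i^T$ has energy at most $2$. Hence $\rho\asymp\sqrt{\log p}$, which is the rate in [2], [3] and [4]. The next section gives an example with $\rho\asymp\sigma$.

## 6. Comparison with the maximum test

The test of [3] rejects for large values of $\|V^X-V^Y\|_\infty$, where $V^X$ and $V^Y$ are the sample covariance matrices.

**Proposition 6.1.** *Let $p\to\infty$ and $N\ge\log^2p$. There are matrices $\Sigma$ and pairs in $\mathcal G(\Sigma)$ such that*
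$$\varepsilon^*(\Sigma)\lesssim N^{-1/2},\qquad\|D\|_\infty\gtrsim(\log p)^{1/4}N^{-1/2},$$
*and the first $p-1$ variables have the same law in both populations. With probability tending to one, $\|V^X-V^Y\|_\infty$ equals the same statistic computed from the first $p-1$ variables.*

Deleting a variable can only decrease the multiplier bootstrap critical value. Therefore, up to $o(1)$, the power of the test of [3] against these alternatives is at most its rejection probability in a problem where $H_0$ is true. The same holds for any non-random critical value. Under the condition of Corollary 5.1, $\hat\varphi$ detects differences that are smaller by a factor of order $(\log p)^{1/4}$.

## 7. Discussion

Arbitrary correlation can be exploited at the optimal rate, without being known, until $\log p$ is about $\sqrt n$. Beyond that point the unavoidable loss grows like the fourth root of $\log^2p/n$.

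We have not removed the logarithmic factor in the upper bound, which comes from the truncation in $f$. In particular, we do not know whether the price is bounded when $n\asymp\log^2p$. Our constants are conservative, and we make no claim about performance at moderate sample sizes.

## 8. Some Auxiliary Lemmas

The first two lemmas concern the energy and the functionals $\rho_k$.

**Lemma 8.1.**

(i) *If $B$ is a positive semidefinite bilinear form with $B(\theta,\theta)\le\beta|\theta|^2$, then $\iint e^{B}d\nu\,d\nu\le\mathcal E_\beta(\nu)$ and $\iint e^{|B|}d\nu\,d\nu\le2\mathcal E_\beta(\nu)$.*

(ii) *$\sigma\sqrt k\le\rho_k\le\sigma\sqrt{2\log d+k}$.*

(iii) *If $\Sigma'\preceq2\Sigma$, then $\rho(\Sigma')\le2\rho(\Sigma)$.*

*Proof.* (i) The Schur product theorem gives $0\le\iint B^r\le\beta^r\iint\langle\theta,\theta'\rangle^r$ for every integer $r\ge0$. Sum the exponential series, and use $e^{|B|}\le2\cosh B$.

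(ii) For the lower bound, take a point mass of length $\sqrt k$ along a longest $t_j$. For the upper bound, the kernel $e^{\langle\cdot,\cdot\rangle}$ is positive semidefinite, so $\int e^{\langle\theta,v\rangle}d\nu\le\mathcal E_1(\nu)^{1/2}e^{|v|^2/2}$. Hence $e^{s\rho_k}\le d\,e^{k/2+s^2\sigma^2/2}$ for all $s>0$. Optimize over $s$.

(iii) Since $|A|_{\Sigma'}\le2|A|_\Sigma$, there is a linear map $\theta\mapsto\tilde\theta$ with $\langle\tilde\theta,\cdot\rangle_\Sigma=\langle\theta,\cdot\rangle_{\Sigma'}/2$ and $|\tilde\theta|_\Sigma\le|\theta|_{\Sigma'}$. By (i), this map does not increase the energy. $\square$

**Lemma 8.2.** *Suppose $\sigma>0$.*

(i) *For every $\nu$,*
$$\int\exp\Big(\frac k{\rho_k}\max_j\langle\theta,t_j\rangle\Big)d\nu\le2e^{9k}\big(1+\mathcal E_{1/8}(\nu)\big)^{1/4}.$$

(ii) *If $\mathcal T=-\mathcal T$ and $\mathcal T\cup\{0\}$ contains $e^\ell\ge3$ points at mutual distance at least $\delta$, then $\delta\lesssim\ell^{-1/4}\rho$.*

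*Proof.* (i) Write $\mathcal E:=\mathcal E_{1/8}(\nu)$. Suppose the exponent is at least $z>0$ on a set of mass $e^{-y}$, and put $\ell:=k+\log(1+\mathcal E)+2y$. Condition $\nu$ on this set and multiply $\theta$ by $\sqrt{k/(8\ell)}$. By Jensen's inequality the resulting measure has $\mathcal E_1\le e^k$. The definition of $\rho_k$ then gives
$$z\le\sqrt{8k\ell}\le8k+\ell/4\le z_0+y/2,\qquad z_0:=9k+\tfrac14\log(1+\mathcal E).$$
Thus the exponent exceeds $z_0+u$ on a set of mass at most $e^{-2u}$. Integrate this tail.

(ii) Call the points $s_i$, and let $Z$ be a standard Gaussian vector. Let $J$ maximize $\langle Z,s_i\rangle$, and put $\mu_i:=\mathbb P(J=i)$ and $\theta_i:=\mathbb E[Z\mid J=i]$. Sudakov's inequality gives $\mathbb E\langle\theta_J,s_J\rangle\gtrsim\delta\sqrt\ell$. Jensen's inequality gives $\mathbb Ee^{\langle\theta_J,v\rangle}\le e^{|v|^2/2}$, and the choice $v=\theta_i$ shows that $|\theta_i|^2\le2\log(1/\mu_i)$. So the law of $\ell^{-1/4}\theta_J$ satisfies
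$$\mathcal E_1\le\sum_i\mu_ie^{|\theta_i|^2/(2\ell)}\le\sum_i\mu_i^{1-1/\ell}\le e .$$
Part (i) with $k=1$ and Jensen's inequality yield $\ell^{-1/4}\mathbb E\langle\theta_J,s_J\rangle\lesssim\rho$. $\square$

The next three lemmas use the setting of Section 4. We take $C_b$ so large that $b\ge24R^2$, and put
$$a(A):=\mathbb E\hat a(A)=c_0\sqrt{bn_0}\operatorname{tr}(AD),\qquad N/8\le bn_0\le N/4 .$$
Call a centered random linear functional $\zeta$ on $\mathcal S$ *admissible* if
$$b\,\mathbb E\zeta(A)^2\le2^{-15}|A|^2\ \text{ for all }A,\qquad\big\|\zeta(A)I(|\zeta(A)|>\tfrac14)\big\|_2\le k/b\ \text{ for }|A|\le R .$$

**Lemma 8.3.** *The constants can be chosen so that the following hold.*

(i) *The functional $u_1-a/b$ is admissible. So is $\{\xi(\theta)\xi(\cdot)-\langle\theta,\cdot\rangle\}/b$, whenever $|\theta|\le R$.*

(ii) *$\mathbb P\big(|\hat a(A)-a(A)|>|A|\sqrt y\big)\le2e^{-y}$ for $0<y\le N$.*

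(iii) *With probability at least $1-e^{-L}$, $|s-s'|\le\hat d(s,s')\le2|s-s'|$ for all $s,s'\in\mathcal T\cup\{0\}$.*

*Proof.* Assumption (a) with $A=vv^T$ shows that every centered linear form is sub-Gaussian on the scale of its standard deviation. Conditioning on $U'$ and using the triangle inequality in $L^{q/2}$, we get for $q\ge2$
$$\|\xi(A)\|_q^2\lesssim q\sum_i\|e_i^T\Sigma^{1/2}AU'\|_q^2\lesssim q^2|A|^2 .$$
The case $q=4$, the usual median of means bound and a union bound prove (iii).

The same argument bounds $(X_1-\mathbb EX_1)^TA(X_2-\mathbb EX_2)$. Since $|A|_{\Sigma_1},|A|_{\Sigma_2}\le2|A|$, assumption (a) shows that each centered summand of $\operatorname{tr}(A\Delta_i)$ has $\psi_1$ norm $\lesssim|A|$. Bernstein's inequality proves (ii) when $c_0$ is small.

The two functionals in (i) therefore satisfy, respectively,
$$\|\zeta(A)\|_q\lesssim c_0q|A|/\sqrt b\qquad\text{and}\qquad\|\zeta(A)\|_q\lesssim q^2R|A|/b .$$
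The case $q=2$ gives the first admissibility condition. Next take $q:=2\log(b/k)$, so that $q\lesssim\log C_b+\log(T+1)$. For large $C_b$ and $|A|\le R$ we then have $4\|\zeta(A)\|_q\le1/e$. Hence the truncated norm is at most $(4\|\zeta(A)\|_q)^{q/2}\le k/b$. $\square$

**Lemma 8.4.** *Let $\zeta_1,\dots,\zeta_r$ be i.i.d. and admissible, with $\beta:=r/b\le1$. Let $\nu=\sum_l\nu_l\delta_{\theta_l}$ with $|\theta_l|\le R$, and let $|a_l|\le r/4$. Put $\Pi_l:=\prod_if(a_l/r+\zeta_i(\theta_l))$ and $\mathcal E:=\mathcal E_{\beta/16}(\nu)$. Then, for an absolute constant $C_0$,*
$$\mathbb E\Pi_l\le e^{a_l+k},\qquad\mathbb E\Pi_l^{-1}\le\exp\big(-a_l+k+2a_l^2/r+|\theta_l|^2/2\big),\tag{8.1}$$
$$\mathbb E\sum_{l,l'}\nu_l\nu_{l'}\Pi_l\Pi_{l'}\,e^{-a_l-a_{l'}+\beta|\langle\theta_l,\theta_{l'}\rangle|/32}\le2e^{6k}\mathcal E,\tag{8.2}$$
$$\mathbb E\,\frac{1+\sum_l\nu_le^{a_l/8}}{1+\sum_l\nu_l\Pi_l}\le e^{C_0k}(1+\mathcal E)^{1/2}.\tag{8.3}$$

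*Proof.* Put $\eta:=k/b\le1/24$. A single factor can be written as $f_l=1+a_l/r+\zeta(\theta_l)+\epsilon_l$ with $\|\epsilon_l\|_2\le\eta$. This gives (8.1), because $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-1/2$.

Since $\operatorname{Var}f_l\le1/4$ and $\|\zeta(\theta_l)\|_2\le1/4+\eta$, we have $\operatorname{Cov}(f_l,f_{l'})\le\mathbb E\zeta(\theta_l)\zeta(\theta_{l'})+\eta$. Put
$$B_{ll'}:=r\,\mathbb E\zeta(\theta_l)\zeta(\theta_{l'}),\qquad c_{ll'}:=\frac{\mathbb Ef_lf_{l'}}{\mathbb Ef_l\,\mathbb Ef_{l'}} .$$
As $\mathbb Ef_l\ge1/2$, we get $c_{ll'}^{\,i}\le\exp(4|B_{ll'}|+4k)$ for $i\le r$. By the Cauchy–Schwarz inequality and Lemma 8.1(i),
$$\sum_{l,l'}\nu_l\nu_{l'}\exp\big(4|B_{ll'}|+\beta|\langle\theta_l,\theta_{l'}\rangle|/32\big)\le2\mathcal E.\tag{8.4}$$
This proves (8.2).

For (8.3), let $s$ be the largest integer $s\ge k$ such that $\mathcal B:=\{l:a_l\ge4s\}$ has mass at least $e^{-s}$. If there is none, put $s:=k-1$. Splitting the sum according to the integer part of $a_l/4$ gives
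$$\sum_l\nu_le^{a_l/8}\le e^{(s+1)/2}+3 .$$
So (8.3) is immediate if $s=k-1$ or $1+\mathcal E>e^s$. In the remaining case it suffices to prove that
$$\mathbb P\Big(\sum_l\nu_l\Pi_l<e^{s/2}\Big)\le2e^{k-s/2}.\tag{8.5}$$

Keep only the indices in $\mathcal B$, and let $\bar\nu$ be $\nu$ conditioned on $\mathcal B$. As $f$ is increasing, we may lower each $a_l$ to $4s$. Since $r\ge16s$, we then have $(\mathbb Ef_l)^r\ge(1+3s/r)^r\ge e^{5s/2}$. Let $\tilde\Pi_{l,i}$ be the product of the first $i$ factors, divided by its mean, and define
$$Z_i:=\sum_l\bar\nu_l\tilde\Pi_{l,i},\qquad Q_i:=\sum_{l,l'}\bar\nu_l\bar\nu_{l'}\tilde\Pi_{l,i}\tilde\Pi_{l',i}\,e^{\beta|\langle\theta_l,\theta_{l'}\rangle|/32}.$$
Then $\sum_l\nu_l\Pi_l\ge e^{3s/2}Z_r$.

Each $\tilde\Pi_{l,i}\tilde\Pi_{l',i}/c_{ll'}^{\,i}$ is a martingale. By (8.4), $Q_i$ is therefore dominated by a nonnegative martingale of mean at most $2e^{2s+4k}\mathcal E\le e^{8s}$. Hence $\mathbb P(\max_iQ_i>e^{9s})\le e^{-s}$.

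Stop at the first $i$ with $Z_i<e^{-s}$ or $Q_i>e^{9s}$, and at time $r$ at the latest. Before stopping, Jensen's inequality for the weights $\omega_l:=\bar\nu_l\tilde\Pi_{l,i}/Z_i$ gives
$$\frac\beta{32}\sum_{l,l'}\omega_l\omega_{l'}|\langle\theta_l,\theta_{l'}\rangle|\le\log\frac{Q_i}{Z_i^2}\le11s .$$
Thus $v:=\sum_l\omega_l\theta_l/\mathbb Ef_l$ satisfies $|v|^2\le1408s/\beta$. The increment $y:=Z_{i+1}/Z_i-1$ is at least $-2/3$ and is conditionally centered. Its conditional variance is at most
$$2\mathbb E\zeta(v)^2+8\eta^2\le\frac s{6r}+8\eta^2 .$$
Now $(1+y)^{-1}\le1-y+3y^2$ and $24r\eta^2\le k$. So the mean of $1/Z$ at the stopping time is at most $e^{s/2+k}$. By Markov's inequality, $\mathbb P(Z_r<e^{-s})\le e^{-s}+e^{k-s/2}$, which gives (8.5). $\square$

The following lemma is the main step in the analysis of the test.

**Lemma 8.5.** *Condition on Step 1, and suppose that the event in Lemma 8.3(iii) holds and $\hat\sigma>0$. Let $x$ be a fixed linear functional on $\mathcal S$. With probability at least $1-2e^{-L}$, a run is selected and has the following properties.*

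(i) *All its iterates have length at most $R$, and $k/\lambda\lesssim\rho_k(\Sigma,\mathcal T')$.*

(ii) *With $F_{\tau h}:=\int e^{\sqrt{\beta_h}\,x(A)}d\nu_{\tau h}(A)$, the final iterates $\theta_j^{\rm fin}$ satisfy*
$$\tfrac12\lambda T\,x(t_j')\le|x(\theta_j^{\rm fin})|+R^2+\sum_\tau\max_h\log_+F_{\tau h}\qquad\text{for all }j .$$

(iii) *There are $\Xi_\tau\ge0$ with $\sum_\tau\Xi_\tau\le R^2$ and $1+\mathcal E_{1/16}(\nu_{\tau h})\le\beta_h^{-3}e^{2Mk+\Xi_\tau}$ for all $\tau,h$.*

*Proof.* Call a round of a run *regular* if the run has not yet been aborted and all iterates so far have length at most $R$. We first fix a regular round, condition on its past and drop the index $\tau$.

*Energy at each level.* For $0\le h\le h^*+1$ put
$$\mathcal E^{(h)}:=\sum_{j,l\in S_h}\mu_j\mu_l\,e^{\beta_h\langle\theta_j,\theta_l\rangle/16}.$$
For $h\le h^*$ this is $\mathcal E_{1/16}(\nu_h)$. Given the earlier levels, Lemma 8.4 applies to each row $j\in S_h$, with $r=2^h$, $a_l=\beta_h\langle\theta_j,\theta_l\rangle$ and $\Pi_l=W_{jl}$. An index $j\in S_{h+1}$ satisfies $1+W_j\le2e^{Mk}/\beta_h$, and $\beta_{h+1}/16=\beta_h/8$. So (8.3) gives, with $\Lambda:=e^{(M+C_0)k}$,
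$$\mathbb E\,\mathcal E^{(h+1)}\le\frac{2\Lambda}{\beta_h}\,\mathbb E\big(1+\mathcal E^{(h)}\big)^{1/2}.$$
Since $\mathcal E^{(0)}\le e$, induction yields
$$\mathbb E\big(1+\mathcal E^{(h)}\big)\le(10\Lambda/\beta_h)^2,\qquad0\le h\le h^*+1.\tag{8.6}$$

*Effect of a removal.* Fix $j$. For $h\le h^*$ define, with sums over $S_h$,
$$V_{1h}:=\sum_l\mu_lW_{jl}e^{-a_l},\qquad V_{2h}:=F_h^{-1}\sum_l\mu_lW_{jl}e^{\beta_hx(\theta_l)-a_l},$$
$$V_{3h}:=\beta_h^2e^{-2Mk}\sum_{l,l'}\mu_l\mu_{l'}W_{jl}W_{jl'}e^{-a_l-a_{l'}+\beta_h|\langle\theta_l,\theta_{l'}\rangle|/32},\qquad V_{4h}:=\beta_h^2e^{-2Mk}\big(1+\mathcal E^{(h)}\big).$$
The first three are set to zero if $j\notin S_h$. Put
$$\Xi_j:=\log\Big(e+\sum_{h\le h^*}\beta_h(V_{1h}+V_{2h}+V_{3h}+V_{4h})\Big).$$
By (8.1), (8.2), (8.6) and $\sum_{h\le h^*}\beta_h\le2$, we have $\mathbb Ee^{\Xi_j}\le e^{C_1k}$. The constant $C_1$ is absolute, and in particular does not depend on $M$ or $R$. We set $C_2:=C_1+24$.

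Suppose $j$ is removed at level $h$. Put $\omega_l:=\mu_lW_{jl}/W_j$ and $P_j:=\langle\theta_j,G_j\rangle=\sum_l\omega_la_l$. Apply Jensen's inequality under $\omega$ to $V_{1h}$ and $V_{2h}$, and under $\omega\otimes\omega$ to $V_{3h}$. Because $W_j>e^{Mk}/\beta_h$, this gives
$$P_j+\Xi_j\ge Mk,\qquad x(G_j)\le P_j+\Xi_j+\log F_h,\tag{8.7}$$
$$|G_j|^2\le32\beta_h\big(2P_j+\Xi_j+\log(1/\beta_h)\big)\le64(P_j+2\Xi_j).$$
The last inequality uses $P_j+\Xi_j\ge0$ and $\Xi_j\ge1$. Consequently, a removal adds at most $(2\Xi_j-P_j)/64$ to $|\theta_j|^2$.

*Effect of survival.* Put $z_j:=\lambda\langle\theta_j,t_j'\rangle$. Since $\lambda|t_j'|\le\sqrt k$, survival adds at most $2z_j+k$ to $|\theta_j|^2$. By (8.1), given the earlier batches, the factor $\Pi$ that multiplies $w_j$ satisfies
$$\mathbb E\Pi\le e^{z_j+k},\qquad\mathbb E\Pi^{-1}\le e^{-z_j+2k}.\tag{8.8}$$

*Summing over rounds.* Apply the maximal inequality for nonnegative supermartingales to each $j$ and each run, and recall that $kT=L$. Outside an event of probability at most $2d(L+1)e^{-3L}\le e^{-L}$, after every regular round,
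$$\sum_{\rm all\ rounds}\Xi_j\le(C_1+3)L,\qquad\sum_{\rm survivals}z_j\le\log w_j+5L.\tag{8.9}$$
Work on the event (8.9). If the run is not aborted at the end of the current round, then $\log w_j\le5L$. Adding the increments of $|\theta_j|^2$ gives
$$|\theta_j|^2+\frac1{64}\sum_{\rm removals}(P_j+\Xi_j)\le21L+\frac3{64}(C_1+3)L\le R^2.\tag{8.10}$$
By (8.7), the next round is again regular. Thus every executed round is regular. In a completed run, $j$ is removed at most $64R^2/(Mk)=T/2$ times, so it survives $n_j\ge T/2$ times. Moreover,
$$n_j\lambda t_j'=\theta_j^{\rm fin}+\frac1{64}\sum_{\rm removals}G_j .$$
Apply $x$ and use (8.7) and (8.10) to obtain (ii). For (iii), let $\Xi_\tau$ be the value of $\Xi_j$ in round $\tau$ for $j=1$, and use $V_{4h}$ and (8.9).

*A large $\lambda$ is completed.* Write $\rho_k':=\rho_k(\Sigma,\mathcal T')$. Since $\beta_{h^*+1}=2$, Lemma 8.2(i) and (8.6) give, in a regular round,
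$$\mathbb E\sum_{j\in S_{h^*+1}}\mu_j\exp\big(k\langle\theta_j,t_j'\rangle/\rho_k'\big)\le e^{k/c}$$
for an absolute constant $c\le1/2$. By Lemma 8.1(ii), the grid contains a value $\lambda\in[ck/(2\rho_k'),\,ck/\rho_k']$ when $L_0$ is large. For this value, Hölder's inequality gives $\mathbb E\sum_{j\in S_{h^*+1}}\mu_je^{z_j}\le e^k$. By (8.8), a regular round multiplies $\sum_jw_j$ by at most $1+e^{2k}\le e^{3k}$ in conditional mean. So this run is aborted in a regular round with probability at most $de^{3L}e^{-5L}\le e^{-L}$. Otherwise the selected $\lambda$ is at least this value, which completes (i). $\square$

The last lemma bounds the oracle radius in the factor models used for the negative results.

**Lemma 8.6.** *Suppose $\Sigma$ has rank at most $r+2$, its first diagonal entry is at most $1$, and its other diagonal entries are at most $9r^{-1/2}$. If $\log p\lesssim r$ and $N\ge C\log p$, then $\varepsilon^*(\Sigma)\lesssim N^{-1/2}$.*

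*Proof.* Write $\Sigma=BB^T$, where $B$ has full column rank and rows $b_j^T$. For a pair in $\mathcal G(\Sigma)$, the vectors $B^+X_i$ and $B^+Y_i$ are Gaussian with covariance matrices $\preceq2I$. If $\Gamma$ is the difference of these matrices, then $D_{jl}=b_j^T\Gamma b_l$. Let $\hat\Gamma$ and $\hat\Gamma'$ be the differences of sample covariance matrices computed from two disjoint halves of the transformed data. We combine three tests of level $\alpha/3$.

First, $b_1^T\hat\Gamma b_1$ detects $|D_{11}|\ge CN^{-1/2}$. Second, by Bernstein's inequality, $\max_{j,l\ge2}|b_j^T\hat\Gamma b_l|$ detects $\max_{j,l\ge2}|D_{jl}|\ge Cr^{-1/2}\sqrt{\log p/N}$, and this threshold is $\lesssim N^{-1/2}$.

Third, $\operatorname{Cov}(\hat\Gamma b_1)\preceq CI/N$. So $(\hat\Gamma b_1)^T\hat\Gamma'b_1$ has mean $\|\Gamma b_1\|^2$ and variance $\lesssim\|\Gamma b_1\|^2/N+r/N^2$. By Chebyshev's inequality it detects $\|\Gamma b_1\|\ge Cr^{1/4}N^{-1/2}$. This covers the remaining entries, because $|D_{1j}|\le3r^{-1/4}\|\Gamma b_1\|$ for $j\ge2$. $\square$

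## 9. Appendix

We prove Theorem 3.1 after the theorems on which it depends.

**Proof of Theorem 3.3.** Let $\sum_i\mu_i\delta_{\theta_i}$ be a probability measure with $\mathcal E_1\le e^k$ and $\max_j\langle\theta_i,t_j\rangle\ge z$ for all $i$. We keep $\mu$ fixed and move the configuration $\theta=(\theta_i)$. Configurations carry the inner product $\sum_i\mu_i\langle\theta_i,\theta_i'\rangle$, with norm $\|\cdot\|_\mu$.

Let $J\sim\mu$, and let $Z$ be an independent standard Gaussian vector. Let $\mathcal K(\theta)$ be the Kullback–Leibler divergence of the law of $\theta_J+Z$ from that of $Z$. The second moment of the likelihood ratio is $\mathcal E_1$, so initially $\mathcal K\le k$.

*A differential inequality.* Put $\phi(y):=\mathbb E[\theta_J\mid\theta_J+Z=y]$, which is the gradient of the log likelihood ratio. Differentiation under the integral shows that $\mathcal K$ is smooth, with gradient $g=(g_i)$ given by $g_i=\mathbb E\phi(\theta_i+Z)$.

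Let $(Z_\beta)$ be a standard Brownian motion independent of $J$, and put
$$v(\beta):=\mathbb E\big|\mathbb E[\theta_J\mid\beta\theta_J+Z_\beta]\big|^2 .$$
Then $\sum_i\mu_i\langle\theta_i,g_i\rangle=v(1)$. Applying this identity to $\sqrt\beta\theta$ gives $\mathcal K(\theta)=\frac12\int_0^1v(\beta)\,d\beta$, which is the formula of Guo, Shamai and Verdú [10].

The posterior means form a martingale in $\beta$. Conditioning in addition on $J$ can only increase the second moment, and therefore
$$v(\beta)\le\mathbb E\big|\mathbb E[\phi(\theta_J+Z_1)\mid J,Z_\beta]\big|^2\le\|g\|_\mu^2+\beta\big(v(1)-\|g\|_\mu^2\big).$$
For the second inequality, fix $J$ and expand in Hermite polynomials of $Z_1$. Conditioning on $Z_\beta$ multiplies the squared norm of the part of degree $r$ by $\beta^r$. Integrating over $\beta$, we obtain, for every configuration,
$$4\mathcal K(\theta)\le\sum_i\mu_i\langle\theta_i,g_i\rangle+\|g\|_\mu^2.\tag{9.1}$$

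*A flow.* Let the configuration evolve by $d\theta/ds=-\theta-g$. The solution is global, since $\|g\|_\mu\le\|\theta\|_\mu$. Along it, $-d\mathcal K/ds=v(1)+\|g\|_\mu^2$. So (9.1) gives $\mathcal K(\theta(s))\le ke^{-4s}$. Integration by parts then gives
$$\int_0^\infty e^{3s}\|g\|_\mu^2\,ds\le k+3\int_0^\infty e^{3s}\mathcal K(\theta(s))\,ds\le4k .$$
By the Cauchy–Schwarz inequality, for every $s$,
$$\|e^s\theta(s)-\theta(0)\|_\mu\le\int_0^\infty e^{s'}\|g\|_\mu\,ds'\le2\sqrt k .$$
Choose $s$ with $e^{4s}=128k$, and put $y_i:=\theta_i(s)$. The indices with $|e^sy_i-\theta_i(0)|\le4\sqrt k$ have mass at least $3/4$. By Pinsker's inequality, the laws of $y_J+Z$ and $Z$ are within $1/16$ in total variation.

*Return to the energy.* This step is a weak form of the half amplitude comparison of Zheng and Wang [18, Theorem 2], and we include a proof. Let $\mathcal L$ be the likelihood ratio of $y_J/2+Z$ with respect to $Z$. The set $\mathcal C:=\{\mathcal L\le16\}$ is convex, and $\mathbb P(Z\in\mathcal C)\ge15/16$. Thus $\mathbb P(y_J+Z\in\mathcal C)\ge7/8$, and the set
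$$\mathcal I:=\{i:\mathbb P(y_i+Z\in\mathcal C)\ge1/2\}$$
has mass at least $3/4$. By Prékopa's theorem [16], $y\mapsto\mathbb P(y+Z\in\mathcal C)$ is log-concave. Therefore
$$16\ge\mathbb E\big[\mathcal L(Z)^2I(Z\in\mathcal C)\big]=\sum_{i,l}\mu_i\mu_le^{\langle y_i,y_l\rangle/4}\,\mathbb P\Big(\frac{y_i+y_l}2+Z\in\mathcal C\Big)\ge\frac12\sum_{i,l\in\mathcal I}\mu_i\mu_le^{\langle y_i,y_l\rangle/4}.$$
Condition $\mu$ on the intersection of the two index sets, which has mass at least $1/2$. The law of $y_J/2$ then has $\mathcal E_1\le128<e^5$. By Jensen's inequality, the law of $y_J/(2\sqrt5)$ has $\mathcal E_1\le e$. Hence
$$\rho\ge\frac{z-4\sigma\sqrt k}{2\sqrt5\,(128k)^{1/4}} .$$
Since $2\sqrt5\cdot128^{1/4}<16$, the theorem follows. $\square$

**Proof of Theorem 3.2.** Fix $0<z<\rho$, and take a random $\theta$ whose law has $\mathcal E_1\le e$ and which satisfies $\max_j\langle\theta,t_j\rangle\ge z$. Let $J$ be a maximizing index, and replace $\theta$ by $\mathbb E[\theta\mid J]$. This preserves the constraint and, by Jensen's inequality, does not increase the energy. Next condition on the values of $J$ that have probability at least $1/(2d)$. The energy is now at most $4e$, and its diagonal terms show that $|\theta|^2\le\log(4ed^2)\le N$.

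Put $H:=\Sigma^{1/2}\theta\Sigma^{1/2}$ and $s:=1/(4\sqrt N)$. Give the smaller sample the covariance matrix $\Sigma^{1/2}(I+sH)\Sigma^{1/2}$, and the other sample $\Sigma$. This pair lies in $\mathcal G(\Sigma)$ and has $\|D\|_\infty\ge sz$. With $H'$ an independent copy of $H$, the second moment of the mixture likelihood ratio with respect to the pair $(\Sigma,\Sigma)$ is at most
$$\mathbb E\det(I-s^2HH')^{-N/2}=\mathbb E\exp\Big(\frac N2\sum_{i\ge1}\frac{s^{2i}}i\operatorname{tr}\big[(HH')^i\big]\Big).$$

Expand the exponential. The series converges absolutely and has nonnegative coefficients. A product of traces of total degree $r$ is the inner product of $H^{\otimes r}$ with a rearrangement of the indices of $H'^{\otimes r}$. Its mean is therefore at most $\|\mathbb EH^{\otimes r}\|^2=\mathbb E\langle\theta,\theta'\rangle^r$. Summing again and using Lemma 8.1(i), we bound the second moment by
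$$\mathbb E\big(1-s^2\langle\theta,\theta'\rangle\big)^{-N/2}\le\mathbb Ee^{|\langle\theta,\theta'\rangle|/16}\le(8e)^{1/16}<5/4 .$$
So the total variation distance is less than $1/4$, and no test of level $\alpha$ has power $1-\alpha$ at all of these pairs. Let $z\uparrow\rho$. $\square$

**Proof of Theorems 4.1 and 5.1.** If $\sigma=0$, then $\|D\|_{\mathcal T}=0$ and the test almost surely accepts. So assume $\sigma>0$. Put $x:=a/8$, and condition on Steps 1 and 2. We work on the event of Lemma 8.3(iii) and, if $\hat\sigma>0$, on the event of Lemma 8.5.

By Lemma 8.3(ii), the bounds
$$|(\hat a-a)(s-s')|\le|s-s'|\sqrt{2^iL_0},\qquad|(\hat a-a)(\theta)|\le2R\sqrt L\tag{9.2}$$
hold for all pairs in (R1) and all iterates in (R2), except with probability at most
$$2\sum_{i\ge0}e^{-2^i(L_0-2)}+2d(T+1)e^{-4L}.$$
For large $L_0$, all the exceptional probabilities so far add up to at most $\alpha/2$.

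*Level.* Under $H_0$ we have $a=0$, so (9.2) excludes (R1) and (R2). By (8.1), $\mathbb E\mathcal W_\tau\le2e^k$. Hence (R3) has probability at most $\alpha/4$. This proves Theorem 4.1.

*The residual contrasts.* We show that, outside a further event of probability $\alpha/4$, acceptance implies
$$\max_ja(t_j')\lesssim\rho_k(\Sigma,\mathcal T').\tag{9.3}$$
If $\hat\sigma=0$, then $|t_j'|=0$ and hence $a(t_j')=0$ for all $j$. If some iterate has $|a(\theta)|>4R\sqrt L$, then (R2) holds on the event (9.2). We may therefore assume that $\hat\sigma>0$ and that $|a(\theta)|\le4R\sqrt L\le b/4$ for all iterates. Define
$$\Upsilon_{\tau h}:=\frac{1+\int e^{x(A)}d\nu_{\tau h}(A)}{1+\mathcal W_{\tau h}},\qquad\Upsilon_\tau:=\sum_{h\le h^*}\beta_h^3\Upsilon_{\tau h}.$$
By (8.3) with $r=b$, and by Lemma 8.5(iii),
$$\mathbb E\Upsilon_\tau\le2\exp\{(C_0+M)k+\Xi_\tau/2\}.$$
The inequalities of Jensen and Markov give $\sum_\tau\log(1+\Upsilon_\tau)\lesssim L$ with probability at least $1-\alpha/4$.

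By Hölder's inequality,
$$F_{\tau h}\le\Big(\int e^{x(A)}d\nu_{\tau h}(A)\Big)^{\sqrt{\beta_h}}\le\big\{\beta_h^{-4}(1+\mathcal W_\tau)(1+\Upsilon_\tau)\big\}^{\sqrt{\beta_h}}.$$
As $4\sqrt\beta\log(1/\beta)<3$ on $(0,1]$, it follows that
$$\max_h\log_+F_{\tau h}\le3+\log(1+\mathcal W_\tau)+\log(1+\Upsilon_\tau).$$
If (R3) fails, concavity gives $\sum_\tau\log(1+\mathcal W_\tau)\le T\log(1+8e^k/\alpha)\lesssim L$. Parts (ii) and (i) of Lemma 8.5 now yield
$$x(t_j')\lesssim\frac L{\lambda T}=\frac k\lambda\lesssim\rho_k(\Sigma,\mathcal T'),$$
which is (9.3).

*The original contrasts.* Write $\rho:=\rho(\Sigma,\mathcal T)$. Suppose $\hat d(t,\pi_it)=\delta>0$ for some $t\in\mathcal T$. By the greedy construction, the first $2^{2^i}+1$ listed points have mutual distance at least $\delta/2$. Lemma 8.2(ii) therefore gives
$$|t-\pi_it|\lesssim2^{-i/4}\rho\qquad\text{for all }t\in\mathcal T,\ i\ge0.\tag{9.4}$$
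In particular, $\max_j|t_j'|\lesssim k^{-1/4}\rho$. Also $\rho(\Sigma,\mathcal T')\le2\rho$, because $\mathcal T=-\mathcal T$. Theorem 3.3, applied to $\mathcal T'$, gives
$$\rho_k(\Sigma,\mathcal T')\lesssim k^{1/4}\rho .$$

The rest is a chaining argument in the manner of Dudley [7]. Put $\pi_{-1}t:=0$. By (9.4) and $\sigma\le\rho$, we have $|\pi_it-\pi_{i-1}t|\lesssim2^{-i/4}\rho$. If (R1) fails and (9.2) holds, then $a(\pi_it-\pi_{i-1}t)\lesssim2^{i/4}\rho$. Thus, outside an event of probability at most $\alpha$, acceptance implies
$$a(t_j)=a(t_j')+\sum_{i=0}^{i^*}a(\pi_it_j-\pi_{i-1}t_j)\lesssim k^{1/4}\rho\qquad\text{for all }j .$$
Since $\max_ja(t_j)\asymp\sqrt N\|D\|_{\mathcal T}$, Theorem 5.1 follows from (4.1). $\square$

**Proof of Theorem 3.1.** For a pair in $\mathcal G(\Sigma)$, Lemma 8.1(iii) gives $\rho((\Sigma_1+\Sigma_2)/2)\le2\rho(\Sigma)$. The upper bound follows from Theorems 3.2, 4.1 and 5.1.

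For the lower bound, we may assume that $n=N$ and, since $\mathcal P_{m,n,p}\ge1$, that $p$ is large. Put
$$r:=16(m+n),\qquad\delta:=r^{-1/4},\qquad\varepsilon:=\tfrac14\delta\sqrt{\log p/n}\le\delta .$$
Draw $v_2,\dots,v_p$ independently from $\mathcal N(0,I_r/r)$, and draw $J$ uniformly from $\{2,\dots,p\}$. Under the null hypothesis, every observation has the form
$$\big(Z_0,\ \delta v_2^TZ,\ \dots,\ \delta v_p^TZ\big),$$
with its own standard Gaussian latent vector $(Z_0,Z)\in\mathbb R^{1+r}$. Under the alternative, in the second sample, $\varepsilon$ times the first coordinate is added to coordinate $J$.

Reveal all the latent vectors, but not $v$ or $J$. Let $\mathbf Z$ be the $(m+n)\times r$ matrix of the vectors $Z$. Under the null hypothesis, columns $2,\dots,p$ of the data matrix are conditionally i.i.d. $\mathcal N(0,\delta^2\mathbf Z\mathbf Z^T/r)$. Under the alternative, a uniformly chosen one of them is shifted by $\varepsilon y$, where $y$ is the first column with its first $m$ entries set to zero.

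With probability $1-o(1)$ as $p\to\infty$, we have $\mathbf Z\mathbf Z^T/r\succeq I/4$ and $\|y\|^2\le2n$. On this event the conditional $\chi^2$ divergence is at most
$$\frac{\exp(8n\varepsilon^2/\delta^2)}{p-1}=\frac{\sqrt p}{p-1}.$$
So a test $\varphi$ of level $\alpha$ at all Gaussian null pairs has average power at most $\alpha+o(1)$. Moreover, $\max_j\|v_j\|\le2$ with probability at least $1-pe^{-r/2}=1-o(1)$. Hence there is a realization $(v,J)$ with $\max_j\|v_j\|\le2$ at which the power is less than $1-\alpha$.

For this realization put $\Sigma:=\Sigma_1+\varepsilon^2e_Je_J^T$. Then $\Sigma_1,\Sigma_2\preceq2\Sigma$ and $|D_{1J}|=\varepsilon$, so that $\varepsilon(\varphi,\Sigma)\ge\varepsilon$. Lemma 8.6 gives $\varepsilon^*(\Sigma)\lesssim n^{-1/2}$. Therefore
$$\frac{\varepsilon(\varphi,\Sigma)}{\varepsilon^*(\Sigma)}\gtrsim\delta\sqrt{\log p}\asymp\Big(\frac{\log^2p}{m+n}\Big)^{1/4}.\qquad\square$$

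**Proof of Proposition 6.1.** Put $r:=\lfloor\log(p-2)/\log5\rfloor$, $\delta:=r^{-1/4}$ and $\varepsilon:=r^{1/4}/(8\sqrt N)\le\delta^2$. Choose unit vectors $v_2,\dots,v_{p-1}\in\mathbb R^r$ that include a $1/2$-net of the sphere. Let $\Sigma=\Sigma_1$ be the covariance matrix of
$$\big(Z_0,\ \delta v_2^TZ,\ \dots,\ \delta v_{p-1}^TZ,\ \delta Z_0'\big),$$
where $(Z_0,Z,Z_0')$ is standard Gaussian, and let $\Sigma_2:=\Sigma+\varepsilon e_pe_p^T$. The centered Gaussian pair lies in $\mathcal G(\Sigma)$, and Lemma 8.6 bounds $\varepsilon^*(\Sigma)$.

For $2\le j<p$, the $(1,j)$ entry of $V^X-V^Y$ equals $\delta v_j^Tg$. Here, given the values of $Z_0$, the vector $g$ is $\mathcal N(0,s^2I_r)$, and $s^2\ge1/(2N)$ with probability tending to one. So, with probability tending to one, the largest of these entries is at least $\delta\|g\|/2\ge2\varepsilon$.

By the same conditioning, the off-diagonal entries of the last row are uniformly $O_P((\delta+\delta^2\sqrt r)N^{-1/2})=O_P(N^{-1/2})$. Its diagonal entry is $-\varepsilon+O_P(N^{-1/2})$. As $\varepsilon\sqrt N\to\infty$, the maximum is attained outside the last row and column with probability tending to one. $\square$

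## References

[1] P. Abdalla, G. Paouris, R. Vershynin, On the geometry of Gaussian mean shift detection, arXiv:2611.14264.

[2] T. Cai, W. Liu, Y. Xia, Two-sample covariance matrix testing and support recovery in high-dimensional and sparse settings, Journal of the American Statistical Association 108 (2013) 265–277.

[3] N. Chakraborty, S. Karmakar, H. L. Koul, A bootstrap test for testing the equality of two ultra-high dimensional covariance matrices, manuscript.

[4] J. Chang, W. Zhou, W.-X. Zhou, L. Wang, Comparing large covariance matrices under weak conditions on the dependence structure and its application to gene clustering, Biometrics 73 (2017) 31–41.

[5] V. Chernozhukov, D. Chetverikov, K. Kato, Y. Koike, Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions, arXiv:2611.21474.

[6] J. Chhor, R. Mukherjee, S. Sen, Sparse signal detection in heteroscedastic Gaussian sequence models: sharp minimax rates, arXiv:2211.08580.

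[7] R. M. Dudley, The sizes of compact subsets of Hilbert space and continuity of Gaussian processes, Journal of Functional Analysis 1 (1967) 290–330.

[8] G. Elliott, U. K. Müller, M. W. Watson, Nearly optimal tests when a nuisance parameter is present under the null hypothesis, Econometrica 83 (2015) 771–811.

[9] Y. Freund, R. E. Schapire, Adaptive game playing using multiplicative weights, Games and Economic Behavior 29 (1999) 79–103.

[10] D. Guo, S. Shamai, S. Verdú, Mutual information and minimum mean-square error in Gaussian channels, IEEE Transactions on Information Theory 51 (2005) 1261–1282.

[11] Yu. I. Ingster, I. A. Suslina, Nonparametric Goodness-of-Fit Testing Under Gaussian Models, Springer, 2003.

[12] S. Kotekal, J. Chhor, C. Gao, Locally sharp goodness-of-fit testing in sup norm for high-dimensional counts, arXiv:2409.08871.

[13] S. Kotekal, C. Gao, Minimax rates for sparse signal detection under correlation, arXiv:2110.12966.

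[14] J. Li, S. X. Chen, Two sample tests for high-dimensional covariance matrices, The Annals of Statistics 40 (2012) 908–940.

[15] A. Ramdas, P. Grünwald, V. Vovk, G. Shafer, Game-theoretic statistics and safe anytime-valid inference, Statistical Science 38 (2023) 576–601.

[16] A. Prékopa, On logarithmic concave measures and functions, Acta Scientiarum Mathematicarum 34 (1973) 335–343.

[17] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[18] Z. Zheng, Y. Wang, Adaptive minimax detection of heterogeneous Gaussian blocks, arXiv:2612.47594.
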